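\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Mod}{\mathrm{Mod}}

\title{Default Logic and Autoepistemic Logic of Bounded Tree Width without Courcelle's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Meier, Schmidt, Thomas, and Vollmer used Courcelle's Theorem and its logspace version to decide propositional implication, extension existence in default logic, and expansion existence in autoepistemic logic on instances of bounded tree width. We give one short, direct proof for all three problems. It ranks the truth assignments of the bags of a tree decomposition and compares ranks in adjacent bags.

For a fixed finite set of connectives and inputs of length $n$ whose subformula graph has tree width at most $k$, this gives an algorithm with running time $2^{2^{O(k)}}\cdot n$ and, for fixed $k$, an algorithm using space $O(\log n)$.
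\end{abstract}

\section{Introduction}

Default logic \cite{reiter} and autoepistemic logic \cite{moore} describe the beliefs of a reasoner as the solutions of a fixed-point equation. Deciding whether a solution exists is $\Sigma_2^p$-complete in both cases \cite{gottlob}. Following the work of Gottlob, Pichler, and Wei \cite{gpw} on other formalisms, Meier et al.\ \cite[Theorems 3, 5, and 9]{mstv} obtained linear time and logarithmic space bounds for these two problems, and for propositional implication, when the tree width is bounded; see also \cite{journal}. They express each problem in monadic second-order logic (MSO) and apply the theorems of Courcelle \cite{courcelle} and Elberfeld et al.\ \cite{ejt}. These theorems compute a tree decomposition, translate the MSO-formula into a tree automaton, and evaluate the automaton.

Fichte, Hecher, and Schindler \cite{fhs} later gave an explicit dynamic program for default logic. It maintains nested sets of witnesses and counter-witnesses through nine kinds of nodes, and its running time is triple exponential in the tree width of a different graph, the semi-primal graph. Lampis, Mengel, and Mitsou \cite{lmm} avoid MSO for related problems, such as abduction and circumscription, by reducing them to quantified Boolean formulae of bounded tree width.

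In this paper we prove the three theorems of Meier et al.\ together. Of the machinery above we keep only the computation of a tree decomposition. The idea is to delete impossible truth assignments of the bags one at a time and to use the order of deletion as a certificate. A single condition on adjacent bags then checks entailment, non-entailment, and the absence of circular reasoning. Hence the algorithm needs no counter-witnesses and has one rule for all nodes. For fixed connectives, its running time is linear in the input and double exponential in the tree width of the subformula graph.

The ingredients have earlier sources. Section~\ref{sec:worlds} is a finite form of the possible-world semantics of Moore and of Guerreiro and Casanova, as unified by Denecker, Marek, and Truszczy\'nski \cite{dmt}. That local consistency on a tree implies global consistency is classical \cite{freuder,bfmy}. Rankings that exclude circular derivations were used by Fages \cite{fages} for logic programs and by Ben-Eliyahu and Dechter \cite{bd} for default logic. Hecher \cite{hecher} orders the atoms of a logic program within each bag, and gluing such orders is an instance of the patchwork property \cite{djoo}. Our contribution is to rank \emph{assignments of bags}, so that classical deduction and the application of defaults become steps of the same local process.

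\section{Preliminaries}

Throughout, $B$ is a fixed finite set of Boolean functions, and input formulae use only connectives from $B$. Constants in $O(\cdot)$ may depend on $B$. Time is measured on a random access machine.

\paragraph{Tree width.}
A \emph{tree decomposition} of a graph consists of a rooted tree $T$ and a set $Y_t$ of vertices, the \emph{bag}, for each node $t$. Every edge must lie within a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The \emph{width} is $\max_t|Y_t|-1$, and the least possible width is the \emph{tree width}. For an $n$-vertex graph of tree width at most $k$, where $k\ge1$, one can compute
\begin{itemize}
\item in time $2^{O(k^3)}n$, a decomposition of width at most $k$ with $O(n)$ nodes \cite{bodlaender}, which we make binary by duplicating bags;
\item for fixed $k$, in space $O(\log n)$, a binary decomposition of width at most $4k+3$ and depth $O(\log n)$ (\cite{ejt}; stated in this form in \cite[Lemma 6]{bjm}).
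\end{itemize}

\paragraph{Implication.}
An instance is a pair $(F,G)$ of finite sets of formulae. It is \emph{positive} if $F$ entails every member of $G$.

\paragraph{Default Logic.}
An instance $(W,D)$ consists of finite sets $W$ of formulae and $D$ of \emph{defaults} $\frac{\alpha:\beta}{\gamma}$. For a set $E$ of formulae, $\Gamma(E)$ denotes the least deductively closed set $E'\supseteq W$ such that, for each default in $D$, $\alpha\in E'$ and $\neg\beta\notin E$ imply $\gamma\in E'$. The instance is \emph{positive} if it has a \emph{stable extension}, that is, a solution of $E=\Gamma(E)$.

\paragraph{Autoepistemic Logic.}
An instance is a finite set $\Sigma$ of formulae that may contain the unary operator $L$. Entailment regards formulae $L\varphi$ as atoms. The instance is \emph{positive} if it has a \emph{stable expansion}, that is, a set $\Delta$ equal to the deductive closure of $\Sigma\cup\{L\varphi\mid\varphi\in\Delta\}\cup\{\neg L\varphi\mid\varphi\notin\Delta\}$. Like \cite{mstv}, we use Niemel\"a's finite form of this definition \cite{niemela}: $\Sigma$ is positive iff it has a \emph{full set}. This is a set $\Lambda$ consisting of one of $L\varphi$, $\neg L\varphi$ for every subformula $L\varphi$ of $\Sigma$, such that $L\varphi\in\Lambda$ iff $\Sigma\cup\Lambda\models\varphi$.

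\paragraph{Subformula Graph.}
Given an instance of any of the three kinds, let $V$ be the set of all subformulae occurring in it. Its \emph{elements} are the members of $V$ and the defaults. The \emph{parts} of $f(\varphi_1,\dots,\varphi_\ell)$ are $\varphi_1,\dots,\varphi_\ell$, the only part of $L\varphi$ is $\varphi$, and the parts of $\frac{\alpha:\beta}{\gamma}$ are $\alpha,\beta,\gamma$. The \emph{subformula graph} joins every element to its parts.

This is a subgraph of the graph underlying the structure $\mathcal A_{F,G}$, $\mathcal A_{(W,D)}$, or $\mathcal A_\Sigma$ of \cite{mstv}, so its tree width is no larger. Here we read $\mathcal A_\Sigma$ as joining $L\varphi$ to $\varphi$. That edge is not listed in \cite{mstv}, but Appendix~\ref{app} shows that it is needed unless $\mathrm P=\mathrm{NP}$.

\section{Possible-World Encodings}\label{sec:worlds}

We first put the three problems into a common form. A \emph{world} is a map $v\colon V\to\{0,1\}$. For a set $M$ of worlds, $M\models\varphi$ means that $u(\varphi)=1$ for all $u\in M$, and $M\models\neg\varphi$ means that $u(\varphi)=0$ for all $u\in M$. Each element $x$ imposes those of the following \emph{tests} that apply to it on a triple $(v,N,M)$, where $v$ is a world and $N,M$ are sets of worlds.
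\[
\begin{array}{l@{\quad}l@{\qquad}l}
\text{(T1)} & x=f(\varphi_1,\dots,\varphi_\ell),\ \ell\ge0: & v(x)=f(v(\varphi_1),\dots,v(\varphi_\ell)),\\[2pt]
\text{(T2)} & x\text{ in }F,\ W,\text{ or }\Sigma: & v(x)=1,\\[2pt]
\text{(T3)} & x\text{ in }G: & M\models x,\\[2pt]
\text{(T4)} & x=\frac{\alpha:\beta}{\gamma}: & \text{if }N\models\alpha\text{ and }M\not\models\neg\beta,\text{ then }v(\gamma)=1,\\[2pt]
\text{(T5)} & x=L\varphi: & v(x)=1\text{ iff }M\models\varphi.
\end{array}
\]
Call $N$ \emph{$M$-admissible} if $(v,N,M)$ passes all tests for every $v\in N$. Call $M$ \emph{stable} if it is $M$-admissible and contains every $M$-admissible set.

\begin{lemma}\label{lem:worlds}
An instance is positive iff it has a stable set of worlds.
\end{lemma}
\begin{proof}
The worlds passing (T1) are exactly the evaluations of the truth assignments to the atoms in $V$. Let $\Mod(\Phi)$ be the set of those that satisfy $\Phi$.

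\emph{Implication.} If $F\models G$, then $\Mod(F)$ is stable. Conversely, a stable $M$ passes (T3): trivially if it is empty, and by admissibility otherwise. The greatest $M$-admissible set is then $\Mod(F)$, so $M=\Mod(F)$ and $F\models G$.

\emph{Default logic.} By minimality, $\Gamma(E)$ is the deductive closure of $W$ and some conclusions $\gamma$. So only closed sets axiomatized over the variables in $V$ matter. These correspond, by the inclusion-reversing bijection $\Mod$, to the sets of worlds passing (T1). For $M=\Mod(E)$ and $N=\Mod(E')$, requiring (T2) and (T4) for all $v\in N$ gives exactly the conditions on $E'$ in the definition of $\Gamma(E)$. Hence $\Mod(\Gamma(E))$ is the greatest $M$-admissible set, and $M$ is stable iff $E=\Gamma(E)$.

\emph{Autoepistemic logic.} For each $L\varphi\in V$, put $L\varphi$ into $\Lambda_M$ if $M\models\varphi$, and $\neg L\varphi$ otherwise. Then $M$ is stable iff $M=\Mod(\Sigma\cup\Lambda_M)$, and $\Lambda$ is full iff $\Lambda=\Lambda_{\Mod(\Sigma\cup\Lambda)}$. So a stable $M$ gives the full set $\Lambda_M$, and a full $\Lambda$ gives the stable set $\Mod(\Sigma\cup\Lambda)$.\qed
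\end{proof}

From now on we need just two properties of the tests. They are \emph{monotone}: a passed test stays passed when $N$ grows. They are also \emph{local}: the tests of $x$ inspect $v$ and the members of $N$ and $M$ only on the set $S(x)$ of formulae among $x$ and its parts. In particular, they make sense for partial worlds defined on $S(x)$.

\section{Rankings}\label{sec:rank}

Fix a binary tree decomposition of the subformula graph, of width $O(k)$, and put $X_t=\bigcup_{x\in Y_t}S(x)$. Then $|X_t|=O(k)$. For each $\varphi\in V$, the nodes $t$ with $\varphi\in X_t$ form a nonempty subtree, because the subtree of any element having $\varphi$ as a part meets the subtree of $\varphi$.

A \emph{row at $t$} is a pair $(t,a)$ with $a\colon X_t\to\{0,1\}$. The rows of a world $v$ are the pairs $(t,v|_{X_t})$, and $\pi(N)$ is the set of all rows of worlds in $N$. For a set $P$ of rows, write $P_t=\{a\mid(t,a)\in P\}$. A pair $(P,Q)$ of sets of rows \emph{supports} $(t,a)$ if
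\begin{enumerate}
\item[(a)] for every neighbour $s$ of $t$, some $b\in P_s$ agrees with $a$ on $X_s\cap X_t$, and
\item[(b)] $(a,P_t,Q_t)$ passes the tests of all $x\in Y_t$.
\end{enumerate}
Support is preserved when $P$ grows. We call $P$ \emph{$Q$-supported} if $(P,Q)$ supports every row in $P$.

\begin{lemma}\label{lem:rows}
\emph{(i)} $N$ is $M$-admissible iff $\pi(N)$ is $\pi(M)$-supported.

\noindent\emph{(ii)} If $P$ is $Q$-supported, then $P=\pi(N)$, where $N$ is the set of worlds all of whose rows lie in $P$.
\end{lemma}
\begin{proof}
(i) For $P=\pi(N)$, every row of $P$ satisfies (a). Since tests are local and every element lies in a bag, (b) for all rows of $P$ restates admissibility.

(ii) Start from any row in $P$ and move outwards through $T$. By (a), we can choose at each new node a row in $P$ that agrees with the row chosen at the preceding node. As each formula occupies a subtree, the chosen rows are the rows of one world. Thus $P\subseteq\pi(N)$, and the reverse inclusion holds by definition.\qed
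\end{proof}

A \emph{ranking} is a map $r$ from the set of all rows to $\mathbb R\cup\{\infty\}$. Let $[r\ge c]$ be the set of rows of rank at least $c$, and $[r=\infty]$ the set of rows of infinite rank. We call $r$ \emph{correct at $t$} if every row $\rho$ at $t$ satisfies
\[
r(\rho)=\infty\quad\Longleftrightarrow\quad\bigl([r\ge r(\rho)],\,[r=\infty]\bigr)\text{ supports }\rho.\tag{$*$}
\]
One may read $r(\rho)$ as the time at which $\rho$ is deleted for lack of support.

\begin{lemma}\label{lem:rank}
A stable set exists iff some ranking is correct at all nodes.
\end{lemma}
\begin{proof}
Let $M$ be stable. By Lemma~\ref{lem:rows}, $Q=\pi(M)$ is $Q$-supported. Start with the set $P$ of all rows and, as long as possible, delete from $P$ one row that $(P,Q)$ does not support. Give the $i$th deleted row rank $i$, and the survivors rank $\infty$. While $P\supseteq Q$, all rows of $Q$ are supported, so none of them is ever deleted. The survivors form a $Q$-supported set, which by Lemma~\ref{lem:rows} is $\pi(N)$ for an $M$-admissible $N$. Since $N\subseteq M$, the survivors are exactly the rows of $Q$, and they satisfy $(*)$. A deleted row $\rho$ satisfies $(*)$ because $P=[r\ge r(\rho)]$ just before its deletion.

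Conversely, let $r$ be correct at all nodes. By $(*)$, $Q=[r=\infty]$ is $Q$-supported. Let $M$ be the set of worlds all of whose rows lie in $Q$. By Lemma~\ref{lem:rows}, $Q=\pi(M)$ and $M$ is $M$-admissible. Now let $N\ne\emptyset$ be $M$-admissible, and choose $\rho\in\pi(N)$ of least rank. Then $(\pi(N),Q)$ supports $\rho$ and $\pi(N)\subseteq[r\ge r(\rho)]$, so $(*)$ gives $r(\rho)=\infty$. Hence $\pi(N)\subseteq Q$, that is, $N\subseteq M$.\qed
\end{proof}

\section{Time and Space Bounds}\label{sec:alg}

Let $R_t$ be the set of rows at $t$ and at its neighbours. The \emph{pattern} of a ranking on a set of rows records how their ranks compare and which of them are infinite. Correctness at $t$ depends only on the pattern on $R_t$, so we may call that pattern itself correct at $t$. The \emph{table} $\Pi_t$ is the set of patterns on $R_t$ of those rankings that are correct at $t$ and at all its descendants.

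\begin{lemma}\label{lem:table}
A pattern on $R_t$ belongs to $\Pi_t$ iff it is correct at $t$ and, for every child $s$ of $t$, agrees on $R_s\cap R_t$ with some member of $\Pi_s$.
\end{lemma}
\begin{proof}
Necessity is immediate. For sufficiency, take a ranking $r$ with the given pattern and, for each child $s$, a ranking $r_s$ witnessing the matching member of $\Pi_s$. The set $R_s\cap R_t$ consists of the rows at $s$ and at $t$, and $r_s$ and $r$ have the same pattern there. So some increasing piecewise linear bijection of $\mathbb R$, extended to fix $\infty$, carries the values of $r_s$ on these rows to those of $r$. Composing $r_s$ with it changes no pattern, so we may assume that $r_s=r$ on these rows.

Now, for each child $s$, overwrite $r$ by $r_s$ on the rows at the proper descendants of $s$. The result equals $r$ on $R_t$, and it equals $r_s$ on $R_u$ for every node $u$ in the subtree rooted at $s$. It is therefore correct at $t$ and at all its descendants.\qed
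\end{proof}

\begin{theorem}\label{thm:main}
Fix a finite set $B$ of Boolean functions, and let $k\ge1$. On inputs over $B$ of length $n$ whose subformula graph has tree width at most $k$, the implication problem, the extension existence problem, and the expansion existence problem can be decided in time $2^{2^{O(k)}}\cdot n$. For fixed $k$, they can also be decided in space $O(\log n)$.
\end{theorem}
\begin{proof}
Build the subformula graph by merging equal subformulae. This can be done in linear time \cite{dst}, and also in logarithmic space, by naming each subformula after its first occurrence. Compute a binary tree decomposition, and then compute the tables from the leaves upwards by Lemma~\ref{lem:table}. By Lemmas~\ref{lem:worlds} and~\ref{lem:rank}, the instance is positive iff the table of the root is nonempty.

\emph{Time.} Use the decomposition with $O(n)$ nodes. We have $m:=\max_t|R_t|=2^{O(k)}$. Every pattern on $R_t$ is realized with ranks in $\{1,\dots,m,\infty\}$, so there are at most $(m+1)^m=2^{2^{O(k)}}$ patterns. Each table is computed in time polynomial in this bound.

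\emph{Space.} Use the decomposition of depth $O(\log n)$, recomputing its bits on demand as usual when composing logspace algorithms. Name the rows in $R_t$ by their positions in lexicographic order. For fixed $k$, a table then takes $O(1)$ bits. A depth-first traversal stores the name of the current node and at most two tables per level of the tree, which is $O(\log n)$ bits in total.\qed
\end{proof}

This contains Theorems 3, 5, and 9 of \cite{mstv}. As in that paper, the time bound and the space bound are attained by separate algorithms.

\section{Conclusion}

Implication, extension existence, and expansion existence all reduce to finding a ranking that satisfies the local condition $(*)$. The requirement that a stable set contain \emph{every} admissible set is checked by looking at one row of least rank. This is why no MSO-formula, automaton construction, or table of counter-witnesses is needed. The two exponentials in the running time come from listing the assignments of a bag and from ordering them.

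\appendix

\section{Remarks on the Original Statements}\label{app}

These remarks concern the arXiv version of \cite{mstv}. The proof above does not use them.

\paragraph{The edge from $L\varphi$ to $\varphi$.}
Without this edge, expansion existence over $\{\neg,\vee\}$ is NP-hard at bounded tree width. Given a 3-CNF $C_1\wedge\dots\wedge C_h$, obtain $C'_j$ from $C_j$ by replacing each variable $p$ with $L^jp$, where $L^j$ denotes $j$ applications of $L$. Let $\Sigma$ consist of $Lp\to p$ for each variable $p$, and of $C'_j\to q_j$ and $Lq_j$ for each $j$, where the $q_j$ are fresh variables. Without the edges in question, all components of $\mathcal A_\Sigma$ have bounded size.

Suppose that $\Lambda$ is full. If $\Sigma\cup\Lambda$ were inconsistent, then $\Lambda$ would contain no negated atom, and setting all atoms to true would satisfy $\Sigma\cup\Lambda$. So it is consistent. Fullness now gives $Lp,L^2p,\dots$ the same sign in $\Lambda$. It also gives $\Sigma\cup\Lambda\models q_j$, which forces $\Lambda$ to satisfy $C'_j$. Hence the signs of the atoms $Lp$ satisfy the 3-CNF. Conversely, taking these signs from a satisfying assignment and adding all $Lq_j$ yields a full set.

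\paragraph{The space bound.}
The theorems of \cite{mstv} fix $k$, as we do. The surrounding text also asserts space $O(\log k+\log n)$ with $k$ varying. We do not claim this: since $k\le n$, it would put a $\Sigma_2^p$-complete problem into logarithmic space.

\paragraph{Circular derivations.}
The formula in \cite[Lemma 4]{mstv} is designed to find an inclusion-minimal set of defaults that equals the set of defaults applicable under $W$ and its own conclusions. This does not exclude circular reasoning. For $W=\emptyset$ and $D=\{\frac{p:p}{p},\frac{\top:\neg p}{p}\}$, the set $\{\frac{p:p}{p}\}$ qualifies, although there is no stable extension. In our proof, the ranks exclude such cycles.

\end{document}
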